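\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}

\title{\textbf{A Short Proof of the Non-Convergence of the Power--Relaxed Greedy Algorithm}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Power--Relaxed Greedy Algorithm (PRGA) is the variant of the Relaxed Greedy Algorithm of DeVore and Temlyakov that uses the steps $1/m^\alpha$. Bern\'a and Garc\'ia showed that it can fail to converge to its target whenever $\alpha>1$. We prove their theorem by a single induction on the inner product of the residual with the target. The proof takes a few lines, needs no lemma and no auxiliary norm, and bounds the error from below by $4^{-\zeta(\alpha)}$. It extends to every closed dictionary of $\mathbb R^n$ other than the unit sphere.
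\end{abstract}

\section{Introduction}
A relaxed greedy algorithm approximates an element of a Hilbert space by repeatedly averaging the current approximant with the atom best correlated with the residual. DeVore and Temlyakov \cite{DT} gave the $m$-th atom the weight $1/m$ and obtained an error of order $m^{-1/2}$ on the closed convex hull of the dictionary. Garc\'ia \cite{G} considered the weights $1/m^\alpha$ and asked whether some $\alpha>1$ gives a better rate.

Bern\'a and Garc\'ia \cite{BG} proved that for $\alpha>1$ the error need not even tend to zero. Their proof starts with a lemma on an infinite product. It then identifies the first atom selected, estimates the $\ell^1$-norms of the approximants recursively, and converts this estimate by duality into one for the Euclidean error. Bern\'a \cite{B} later treated two non-orthogonal atoms along the same lines, with the atomic norm in place of the $\ell^1$-norm. These are the only earlier proofs that we know.

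In this note we take a target which is itself an outer normal to the convex hull of the dictionary, and we test the residual against the target. The resulting quantity is linear in the residual and is already a lower bound for the error, so the second norm and the duality step disappear. Its initial value is the same for all atoms, so no greedy choice has to be determined. Finally, the induction gives a closed-form bound directly, and no infinite product has to be studied.

The note is arranged as follows. Section \ref{notation} contains the definitions and statements, and Section \ref{proof} contains the whole proof of the theorem. The last two sections are complements: Section \ref{comparison} records what the proof owes to earlier work and recovers the earlier constants, and Section \ref{other} deals with other dictionaries.

\section{Notation and main results}\label{notation}
Let $\mathbb H$ be a real Hilbert space. A \textit{dictionary} is a set $\mathcal D=-\mathcal D$ of unit vectors, called \textit{atoms}, whose span is dense in $\mathbb H$. The class $A_1(\mathcal D)$ is the closure of the set of finite sums $\sum a_kg_k$ with $g_k\in\mathcal D$ and $\sum|a_k|\le1$; equivalently, it is the closed convex hull of $\mathcal D$. For $\alpha>1$ we write $\zeta(\alpha)=\sum_{k\ge1}k^{-\alpha}<\infty$.

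\subsection{The Power--Relaxed Greedy Algorithm (PRGA)}
Fix $\alpha>0$ and $f\in\mathbb H$. The approximants $\mathcal T_m=\mathcal T_m^r(f)$ and the residuals $\mathcal R_m:=f-\mathcal T_m$ are given by
\[
\mathcal T_0:=0,\qquad \mathcal T_1:=\langle f,g_1\rangle g_1,\qquad
\mathcal T_m:=(1-m^{-\alpha})\,\mathcal T_{m-1}+m^{-\alpha}g_m\quad(m\ge2),
\]
where $g_m$ is any atom maximizing $\langle\mathcal R_{m-1},g\rangle$ over $g\in\mathcal D$. Maximizers are assumed to exist, as they do for the compact dictionaries used below. The case $\alpha=1$ is the Relaxed Greedy Algorithm, for which $\|f-\mathcal T_m\|\le2/\sqrt m$ when $f\in A_1(\mathcal D)$; see \cite{DT}.

\begin{question}[{\cite[Question 1]{G}}]
Does the PRGA achieve an error $O(m^{-\alpha/2})$ on $A_1(\mathcal D)$ for some $\alpha>1$?
\end{question}

The negative answer is \cite[Theorem 2.4]{BG}, which we prove in the following explicit form.

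\begin{theorem}\label{main}
In the Euclidean plane $\mathbb R^2$, let $\mathcal D=\{\pm e_1,\pm e_2\}$ and $f=\frac12e_1+\frac12e_2\in A_1(\mathcal D)$. For every $\alpha>1$, and however ties are broken, the PRGA satisfies
\[
\inf_m\|f-\mathcal T_m^r(f)\|\ \ge\ 4^{-\zeta(\alpha)}\ >\ 0.
\]
\end{theorem}

\subsection{Other dictionaries}
The same argument determines all the closed dictionaries in finite dimension for which such an element exists.

\begin{proposition}\label{all}
Let $\alpha>1$ and let $\mathcal D$ be a closed dictionary of $\mathbb R^n$. There is $f\in A_1(\mathcal D)$ with $\inf_m\|f-\mathcal T_m^r(f)\|>0$ if and only if $\mathcal D$ is not the whole unit sphere.
\end{proposition}

\section{Proof of Theorem \ref{main}}\label{proof}
\begin{proof}
Put $u_m:=\langle\mathcal R_m,f\rangle$. We have $\langle f,f\rangle=\frac12$, and $\langle g,f\rangle=\pm\frac12$ for every atom $g$. Hence $u_0=\frac12$, $u_1=\frac12-\langle f,g_1\rangle^2=\frac14$ and, for $m\ge2$,
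\begin{equation}\label{step}
u_m=(1-m^{-\alpha})\,u_{m-1}+m^{-\alpha}\langle f-g_m,f\rangle\ \ge\ (1-m^{-\alpha})\,u_{m-1}.
\end{equation}
Now $1-t\ge4^{-t}$ on $[0,\frac12]$, because $4^{-t}$ is convex and equality holds at both endpoints. Taking $t=m^{-\alpha}$ in this inequality, we get by induction
\[
u_m\ \ge\ 4^{-(1+2^{-\alpha}+\dots+m^{-\alpha})}\ \ge\ 4^{-\zeta(\alpha)}\qquad(m\ge1).
\]
Since $\|f\|\le1$, we have $\|\mathcal R_m\|\ge u_m$ for all $m$, and the theorem follows.
\end{proof}

\section{Comparison with earlier results}\label{comparison}
The principle behind \eqref{step}, that a convex step of size $t$ removes at most the fraction $t$ of the gap to the boundary, is not new. It is applied to $1-\|\mathcal T_m\|_1$ in \cite{BG} and to the atomic norm in \cite{B}. A version for a linear functional underlies a lower bound for the Frank--Wolfe algorithm in \cite[Proposition 2.9]{CG}; see also \cite[Proposition 4.6]{P}. The functional used there is the gradient of the objective at the minimizer. For the objective $\|f-\cdot\|^2$ with $f\in A_1(\mathcal D)$ this gradient is zero, so that bound is trivial in our setting. The standard inequality $1-t\ge4^{-t}$ takes the place of $\ln(1-t)\ge-2t$, which is used in \cite[Lemma 3.1]{BG}.

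Dropping the auxiliary norms costs nothing in the constants. In $\mathbb R^2$, let $\mathcal D=\{\pm x_1,\pm x_2\}$ with $\langle x_1,x_2\rangle=\mu\in[0,1)$, and let $f=(1-b)x_1+bx_2$ with $0<b<\frac12$. Then $\langle f,x_1\rangle>\langle f,x_2\rangle>0$, so $g_1=x_1$. The unit vector $v$ in the direction of $x_1+x_2$ satisfies $\langle f,v\rangle=\rho$ and $\langle g,v\rangle=\pm\rho$ for all atoms $g$, where $\rho=\sqrt{(1+\mu)/2}$. Thus $\langle\mathcal R_1,v\rangle=\rho(1-\langle f,x_1\rangle)=\rho\, b(1-\mu)$, and testing against $v$ instead of $f$ in \eqref{step} gives
\[
\|\mathcal R_m\|\ \ge\ b(1-\mu)\sqrt{\frac{1+\mu}{2}}\ \prod_{k=2}^m(1-k^{-\alpha})\qquad(m\ge1).
\]
This is the product bound behind \cite[Theorem 2.1]{B} and, for $\mu=0$, the bound obtained in \cite{BG}.

The target $f=(\frac12,\frac12)$ of Theorem \ref{main} is the one used in the numerical simulation of \cite[Section 4]{BG}. For $\alpha=2$, inequality \eqref{step} telescopes to $\|\mathcal R_m\|\ge\sqrt2\,u_m\ge\sqrt2\,(m+1)/(8m)$. At $m=500$ the right-hand side is $0.177130\ldots$, which agrees with the error reported there to all six decimals.

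\section{Proof of Proposition \ref{all}}\label{other}
\begin{proof}
If $\mathcal D$ is the unit sphere, then $\mathcal T_1=f$ for every $f$, and the infimum is zero.

Otherwise, let $h(w):=\max_{g\in\mathcal D}\langle g,w\rangle$. This continuous function attains its minimum $\rho$ over the unit sphere at some point $v$. We have $\rho>0$ because $\mathcal D$ is symmetric and spans $\mathbb R^n$, and $\rho<1$ because $h(w)<1$ for any unit vector $w\notin\mathcal D$. Put $f:=\rho v$. Every unit vector $w$ satisfies $\langle f,w\rangle\le\rho\le h(w)$, so no hyperplane strictly separates $f$ from the closed convex set $A_1(\mathcal D)$. Therefore $f\in A_1(\mathcal D)$.

For every atom $g$ we have $|\langle g,f\rangle|\le\rho^2=\langle f,f\rangle$. Hence $u_m:=\langle\mathcal R_m,f\rangle$ satisfies $u_0=\rho^2$, $u_1\ge\rho^2-\rho^4>0$ and \eqref{step}. The induction of Section \ref{proof} now gives
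\[
\|\mathcal R_m\|\ \ge\ \frac{u_m}{\rho}\ \ge\ \rho\,(1-\rho^2)\,4^{1-\zeta(\alpha)}\ >\ 0\qquad\text{for all }m.\qedhere
\]
\end{proof}

\end{document}
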